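# How much memory does randomization save in dynamic decision-making?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Solan showed that in a noninteractive environment a finite automaton need not randomize its actions, although it may gain by randomizing its transitions. We show that random transitions can be removed as well, at a small cost in memory. Fix any finite noninteractive Markov decision problem with partial observation, evaluated by the average payoff. Every automaton with $n$ states can be replaced by a deterministic one with $O(n\log^4(1/\varepsilon))$ states that either performs at least as well or comes within $\varepsilon$ of the unrestricted optimum. No ergodicity is assumed. If payoffs are discounted, or if a recurring signal identifies a state of the world, then $O(n^2)$ states suffice to perform at least as well. The constants depend on the environment and the discount factor, but not on the payoffs.

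*JEL classification:* C61; C44

*Keywords:* Bounded memory; Finite automata; Randomization; Purification

## 1. Introduction

Kalai and Solan [9, Theorem 1] proved that when actions affect neither the signals nor the evolution of the world, every automaton is matched by one of the same size that selects its actions deterministically. They also showed that its transitions cannot always be made deterministic, and asked for bounds on the advantage of random automata. How many additional states does it take to dispense with randomization altogether?

We give two answers. In every noninteractive environment, randomization reduces the number of states needed for $\varepsilon$-optimality by at most a factor polylogarithmic in $1/\varepsilon$ (Theorem 1). Under discounting, or with a recurring signal that identifies a state, any automaton is matched without loss by a deterministic one of quadratic size (Theorem 2).

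The closest earlier result is due to Hellman [4], who built on Hellman and Cover [5]. For testing finitely many fixed hypotheses from independent samples, he showed that randomization saves at most a constant factor in the number of states. In that special case his bound is better than ours. The factor must depend on the problem [6]. See [1] for later work on independent samples.

Less is known when the world changes. Monte and Said [12] found hidden Markov environments in which the optimal symmetric automaton is deterministic. Chatterjee et al. [2] proved that deterministic automata approach the long-run value of any partially observed problem, without relating their size to that of random automata. For predicting individual binary sequences, Cifuentes et al. [3] approximate an $n$-state random predictor within $\varepsilon$ by a deterministic one with $n^{O(1/\varepsilon^2)}$ states.

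A *noninteractive Markov decision problem* (MDP) has a set $\Omega$ of $m$ states of the world, an initial state, finite sets $A$ of actions and $Y$ of signals, and payoffs $r(\omega,a)\in[0,1]$. In state $\omega$, whatever the action, the signal is $y$ and the next state is $\omega'$ with probability $Q_y(\omega,\omega')$.

At each stage $t=0,1,\ldots$, an automaton in state $s_t$ selects an action, reads the signal $y_t$, and draws its next state from a law $\tau(\cdot\mid s_t,y_t)$. It is *deterministic* if neither its actions nor its transitions are random. Let $C(n)$ be the set of automata with at most $n$ states, and $\gamma(C)$ the expected long-run average payoff of $C$. Let $\gamma^*$ be the supremum, over all plans, of the limsup of the expected average payoff.

**Example 1** (A long year). A year has $m=4k$ days, numbered from $0$, and play begins on day $0$. The signal is *New Year* on the last day and *Nothing* otherwise. *Rest* always pays $1/2$. *Work* pays $1/2$ on days in $[0,k)$, pays $1$ on $[k,2k)$, and pays $0$ on $[2k,4k)$.

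Within each year, a deterministic automaton with at most $k$ states is periodic from day $k$ on, and some multiple of its period lies in $[k,2k)$. Shifting by this multiple maps its working days in $[k,2k)$ injectively to working days in $[2k,4k)$. It therefore earns at most $1/2$.

A two-state random automaton can start each year at work and quit with probability $1-x$ per day, where $x^k=1/2$. It earns
$$\frac12+\frac{(x^k-x^{2k})-(x^{2k}-x^{4k})}{8k(1-x)}\ \ge\ \frac12+\frac1{128\ln 2}\ >\ 0.51 .$$

Thus the cost of determinism must depend on the environment. For a fixed environment, it is linear in $n$ up to logarithms of the precision. We write $\log$ for the logarithm to base 2.

**Theorem 1.** *For every noninteractive MDP there is a constant $K$, depending only on the matrices $Q_y$, such that the following holds for all $n$, all $C\in C(n)$ and all $\varepsilon\in(0,1/2]$.*

(a) *Some deterministic automaton $D$ with at most $Kn\log^3(1/\varepsilon)$ states satisfies $\gamma(D)\ge\gamma(C)-\varepsilon$.*

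(b) *Some deterministic automaton $D$ with at most $Kn\log^4(1/\varepsilon)$ states satisfies*
$$\gamma(D)\ge\min\{\gamma(C),\ \gamma^*-\varepsilon\}.$$

In particular, let $N(\varepsilon)$ and $N_{\rm det}(\varepsilon)$ be the smallest sizes of an automaton and of a deterministic automaton that earn at least $\gamma^*-\varepsilon$. Then
$$N(\varepsilon)\le N_{\rm det}(\varepsilon)\le K\,N(\varepsilon)\log^4(1/\varepsilon).$$

In two cases we obtain a bound that does not involve $\varepsilon$.

**Theorem 2.** *Consider a noninteractive MDP in one of the following cases.*

(i) *Payoffs are discounted with factor $\beta\in(0,1)$.*

(ii) *Payoffs are averaged, some signal $y^*$ has positive probability in exactly one state of the world, and that state is reachable from every state. Here $\beta<1$ denotes the spectral radius of $\sum_{y\ne y^*}Q_y$.*

*Then for every $C\in C(n)$ there is a deterministic automaton that performs at least as well as $C$ and has at most*
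$$K_0\,\frac{mn^2}{1-\beta}\,\log\frac{2m|Y|}{1-\beta}$$
*states, where $K_0$ is an absolute constant.*

Example 2 shows that, for $n=2$ and a fixed discount factor, the dependence on $m$ is tight up to the logarithm.

## 2. Proofs of the theorems and an example

In Sections 2.1–2.4, $K\ge1$ and $\rho\in(0,1)$ denote constants that depend only on the matrices $Q_y$ and may increase from line to line. Distances between laws are in the $\ell_1$ norm. By the theorem of Kalai and Solan, we may assume that $C$ takes a fixed action $a_s$ in each state $s$.

We use two facts repeatedly. Given the signals, an automaton's states are independent of the states of the world. Also, an automaton that uses each random transition at most once is a mixture of automata with deterministic transitions on the same states, since its lotteries can be drawn in advance (Kuhn [11]).

We first describe the long-run behavior of the signals. We then remove randomization from the recurrent parts of an automaton, and then from the way it selects among them.

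### 2.1. Regimes and machines

For a word $w$ of signals, let $Q_w$ be the corresponding product of matrices. Put $\omega\cdot w=\{\omega':Q_w(\omega,\omega')>0\}$, and extend this to sets by union. The *pattern* of $w$ is the list $B$ of the sets $B(\theta)=\theta\cdot w$, indexed by the recurrent states $\theta$ of the world. There are finitely many patterns, and the pattern $B\cdot y$ of $wy$ is determined by $B$ and $y$.

Consider the triples $x=(\theta,B,\omega)$ with $\omega\in B(\theta)$, and let $M$ be their number. They form a Markov chain in which $x$ emits $y$ and moves to $(\theta,B\cdot y,\omega')$ with probability $Q_y(\omega,\omega')$. We keep the notation $Q_y$ and $r$ for triples. The recurrent classes of this chain are called *regimes*.

The coordinate $\theta$ is constant on a regime $\alpha$. For a pattern $B$ occurring in $\alpha$, put $\alpha_B=\{(\theta,B,\omega):\omega\in B(\theta)\}$. A word $v$ is *feasible* at $B$ if $B(\theta)\cdot v\neq\emptyset$. It is *merging* if, in addition, each set $\omega\cdot v$ with $\omega\in B(\theta)$ is empty or equals $B(\theta)\cdot v$. This is Kaijser's subrectangularity condition [8]. Once patterns are tracked, such words always exist.

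**Lemma 1.** *There is $p\ge1$ such that every triple $x$ of every regime $\alpha$ can emit a merging word of length $p$. For every pattern $B'$ of $\alpha$, some word of length at most $p+M$ leads from $x$ to every triple of $\alpha_{B'}$ with positive probability. In particular, $\alpha_{B'}\subseteq\alpha$.*

**Proof.** Let $x=(\theta,B,\omega_1)$ and $U=B(\theta)$. Let $k^*$ be the maximum of $|\omega\cdot w|$ over all words $w$ and all $\omega$ in the recurrent class of $\theta$. Since $U$ has the form $\theta\cdot w$, we have $|U\cdot v|\le k^*$ for all $v$.

If $\omega\in U$ and $\omega\cdot v\ne\emptyset$, we can extend $v$ so that $|\omega\cdot v|=k^*$: travel to a maximizing state and append its maximizing word. Then $\omega\cdot v=U\cdot v$, and further extensions preserve this equality. Start from the empty word and treat $\omega_1$ first. Then treat the other elements of $U$, skipping those for which $\omega\cdot v$ has become empty.

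The resulting word is merging and can be emitted by $x$. The same holds for all its feasible extensions, which gives a common length $p$. Since $\alpha$ is irreducible, any of its patterns is reached by appending at most $M$ more signals. □

Let $\delta\in(0,1/2]$ be a lower bound on the positive entries of all $Q_v$ with $|v|=p$. In a regime, each block of $p$ signals is merging with conditional probability at least $\delta$, whatever the past.

Let $\pi_\alpha$ be the stationary law of $\alpha$. For $w$ feasible at $B$, let $f_\alpha(B,w)$ be the posterior law of the triple after $w$, starting from $\pi_\alpha(\cdot\mid B)$. The next lemma is a standard forgetting argument.

**Lemma 2.** *Start from any law on $\alpha_B$, and let $w$ be the first $T$ signals. The expected distance between the posterior after $w$ and $f_\alpha(B,w)$ is at most $K\rho^T$.*

**Proof.** Given $w$, the triples at the boundaries of successive blocks form a Markov chain whose kernels do not depend on the initial law. Over a block $v$, the row of $x$ is proportional to $Q_v(x,x')\psi(x')$, where $\psi(x')$ is the probability of emitting the rest of $w$.

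If $v$ is merging, the entries $Q_v(x,x')$ of every relevant row lie in $[\delta,1]$ on one common support. All these rows then dominate $\delta$ times one law, so the kernel contracts distances by the factor $1-\delta$. The expected distance is therefore at most $2(1-\delta^2)^{\lfloor T/p\rfloor}$. □

Two regimes have the same *type* if their stationary processes $(B_t,y_t)$ have the same law. They then have the same patterns and feasible words. They also generate the same law of future signals from $\pi_\alpha(\cdot\mid B)$, and likewise from $f_\alpha(B,w)$. Their payoffs may differ.

A *machine* of a given type is an automaton in which each state $u$ carries an action $a_u$ and a pattern $B_u$ of that type. On each signal $y$ feasible at $B_u$, it moves to states with pattern $B_u\cdot y$. It is *connected* if its transition graph is strongly connected.

For a connected machine $J$ and a regime $\alpha$ of its type, the chain of pairs $(x,u)$ with $x\in\alpha_{B_u}$ is irreducible. Indeed, one can emit a merging word and then follow any path of the graph. Hence the average payoff $\gamma_\alpha(J)$ does not depend on the initial pair.

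### 2.2. Removing randomization from a connected machine

**Proposition 1.** *Let $J$ be a connected machine with $k$ states, let $\lambda$ be a probability vector on the regimes of its type, and let $T\ge1$. There are a deterministic machine with at most $KkT^3$ states, an entry state for each pattern $B$ of the type, and numbers $g_\alpha$ with the following properties. Started at the entry state for $B$ and at any $x\in\alpha_B$, the machine earns at least $g_\alpha$ on average. Moreover,*
$$\sum_\alpha\lambda_\alpha g_\alpha\ge\sum_\alpha\lambda_\alpha\gamma_\alpha(J)-Kk^2\rho^T .$$

**Proof.** Suppose first that each pattern has only one feasible signal. The patterns then form a cycle. Starting from $\pi_\alpha(\cdot\mid B_0)$, the triple at stage $t$ has law $\pi_\alpha(\cdot\mid B_t)$ and is independent of the machine's state. So the machine with one state per pattern, which maximizes $\sum_{\alpha,x}\lambda_\alpha\pi_\alpha(x\mid B)r(x,a)$ at $B$, has a weighted payoff at least that of $J$.

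Otherwise some pattern has two feasible signals. By Lemma 1, every triple in a regime of this type can emit two distinct words of length $p+M+1$. Consequently, for every such triple,
$$\sum_{x'}Q_w(x,x')\le K\rho^{|w|}\qquad\text{for all words } w. \tag{1}$$

*Step 1: Rare restarts.* The machine may mix arbitrarily slowly, so small errors in simulating it could be costly. We first make it mix at a controlled rate. For $t\ge T$ put
$$\phi_t=\sum_{\alpha,x}\lambda_\alpha\, f_\alpha(B_{t-T},y_{t-T}\cdots y_{t-1})(x)\,r(x,a_{u_t}),$$
and let $\Phi(J)$ be its expected long-run average. This is the same in all regimes of the type, as one sees by starting from $\pi_\alpha(\cdot\mid B_u)$. By Lemma 2, every connected machine of the type satisfies
$$\Big|\Phi(J)-\sum_\alpha\lambda_\alpha\gamma_\alpha(J)\Big|\le K\rho^T. \tag{2}$$

Fix one regime $\alpha$ of the type and $\eta\in(0,1/2]$, and define
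$$W(x,u)=\mathbf E_{x,u}\sum_{t\ge T}(1-\eta)^t\big(\phi_t-\Phi(J)\big).$$
The stationary mean of $W$ is zero, so its maximum $H$ is nonnegative. The terms with $t\ge T+j$ depend only on the play from stage $j$ on. Hence $W(x,u)\le j+(1-\eta)^j\,\mathbf E_{x,u}W(x_j,u_j)$. Starting from a maximizing pair, we obtain
$$\mathbf E\,[H-W(x_j,u_j)]\le j2^j .$$

Given a pattern $B$, restrict this expectation to a word of length $j\le p+M$ that leads to all of $\alpha_B$. Given this word, $u_j$ is independent of $x_j$. So there is a state $u_B$ with pattern $B$ such that
$$W(x,u_B)\ge H-K\ge-K\qquad\text{for all }x\in\alpha_B .$$

Let $J'$ move as $J$ does with probability $1-\eta$. With probability $\eta$ it *restarts* at $u_B$, where $B$ is the new pattern. This machine is connected. In the stationary process, the last restart occurred $t$ stages ago with probability $\eta(1-\eta)^t$, independently of the world. Bounding the terms with $t<T$ trivially, and the others through $W$, gives $\Phi(J')\ge\Phi(J)-\eta(T+K)$. By (2),
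$$\sum_\alpha\lambda_\alpha\gamma_\alpha(J')\ge\sum_\alpha\lambda_\alpha\gamma_\alpha(J)-K\rho^T-\eta(T+K). \tag{3}$$

Now let $\alpha$ be any regime of the type. Under $J'$, a fixed pair $(x,u_B)$ with $x\in\alpha_B$ is reached from any pair within $M$ stages with probability at least $\eta/K$. Let $h$ be the expected sum of $r-\gamma_\alpha(J')$ until the next visit to that pair. Then $|h|\le K/\eta$. Writing $\tau'$ for the transition rule of $J'$, we have
$$h(x,u)=r(x,a_u)-\gamma_\alpha(J')+\sum_{y,x',u'}Q_y(x,x')\,\tau'(u'\mid u,y)\,h(x',u'). \tag{4}$$
Regard $h(\cdot,u)$ as one vector, indexed by the union of the sets $\alpha_{B_u}$ over the regimes of the type. Its dimension is at most $M$.

*Step 2: One lottery per cycle.* Put $L=T^2$ and $d=M+1$. Consider *nodes* $\nu=(t,u,i)$ with $0\le t\le L$ and $1\le i\le d$, carrying the action and pattern of $u$. We give each node a vector $z_\nu$. For $t<L$ and each feasible $y$, we also give it a single successor $\nu\cdot y$ in layer $t+1$, with pattern $B_u\cdot y$. These will satisfy
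$$z_\nu(x)=r(x,a_u)-\gamma_\alpha(J')+\sum_{y,x'}Q_y(x,x')\,z_{\nu\cdot y}(x')\qquad(t<L,\ x\in\alpha_{B_u}), \tag{5}$$
$$h(\cdot,u)\in\operatorname{conv}\{z_{(t,u,1)},\ldots,z_{(t,u,d)}\}. \tag{6}$$

Set $z_{(L,u,i)}=h(\cdot,u)$, and suppose that layer $t+1$ is built. For each $y$, draw $u'$ from $\tau'(\cdot\mid u,y)$, and then draw a node $(t+1,u',i')$ using the weights in (6). Each outcome of these draws defines a vector through (5). By (4), the mean of that vector is $h(\cdot,u)$. By Carathéodory's theorem, $d$ outcomes suffice to represent this mean, and we take them as the nodes $(t,u,i)$. A related reduction of supports through value vectors appears in Montúfar and Rauh [13].

All coordinates of all $z_\nu$ are bounded in absolute value by $Z=K/\eta+L$.

*Step 3: The same lottery for all states.* Roll $T$ fair dice with faces $\mathbb Z_d$. Let $j$ be the index of the first zero, or $T+1$ if there is none. For each $u$ there is a map $j\mapsto i_u(j)$ such that
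$$\big\|\mathbf E\,z_{(0,u,i_u(j))}-h(\cdot,u)\big\|_\infty\le2(1-1/d)^TZ . \tag{7}$$
To see this, fill the weights in (6) greedily, in the manner of Knuth and Yao [10]. Before the value $j\le T$ is assigned, the unfilled mass is $(1-1/d)^{j-1}$. Some index therefore has room for the probability $d^{-1}(1-1/d)^{j-1}$ of that value. Assign $T+1$ arbitrarily.

*Step 4: Reading the dice from the signals.* The dice must be almost independent of both the world and the machine, although the machine reads the same signals. We use the second-moment argument of the leftover hash lemma [7]. Its use against observers with small memory is familiar from [14].

Give each edge $(\nu,y)$ an independent uniform label in $\mathbb Z_d$. Cut the cycle into $T$ segments of length $T$, and let the *roll* of a segment be the sum of the labels along it. Fix a segment, its initial pair $(x,\nu)$, its final pair $(x',\nu')$, and $e\in\mathbb Z_d$. Put
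$$\Delta=\sum_{w:\ \nu\cdot w=\nu'}Q_w(x,x')\Big(\mathbf 1\{\text{the roll along }w\text{ is }e\}-\frac1d\Big).$$

Of two distinct paths from $\nu$, each has an edge that the other lacks, so their rolls are independent and uniform. By (1),
$$\mathbf E\Delta^2\le\sum_{|w|=T}Q_w(x,x')^2\le K\rho^T .$$
There are at most $KTk^2$ quantities $\Delta$. We can therefore fix labels for which their absolute values sum to some $\zeta\le KTk^2\rho^{T/2}$.

Now replace the rolls by fair dice, one segment at a time. From any initial pair, this changes the joint law of the $T$ rolls and the final pair by at most $\zeta$.

The deterministic machine stores the current node, the partial sum in the current segment, and the index of the first zero roll, if any. Instead of entering $(L,u,i)$, it enters $(0,u,i_u(j))$ and clears its records. It has at most $KkT^3$ states. Any node of layer $0$ with pattern $B$ serves as the entry state for $B$.

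Put $\xi=\zeta+2(1-1/d)^T$. By (5) and (7), a cycle that starts at $(x,\nu)$ and hands over to the node $\nu^+$ satisfies
$$\mathbf E\Big[\sum_{t<L}\big(r_t-\gamma_\alpha(J')\big)+z_{\nu^+}(x_L)\Big]\ge z_\nu(x)-\xi Z ,$$
where $r_t$ is the stage payoff. Summing over cycles shows that the average payoff is at least $g_\alpha=\gamma_\alpha(J')-\xi Z/L$.

Finally, $\xi\le Kk^2\rho_1^T$ for a constant $\rho_1<1$ that does not depend on $\eta$. Take $\eta=\rho_1^{T/2}/2$ and apply (3). □

### 2.3. Selecting a machine

**Proposition 2.** *For all $C\in C(n)$ and $T\ge1$, some deterministic automaton with at most $KnT^3$ states earns at least $\gamma(C)-Kn^2\rho^T$.*

**Proof.** We may assume that $T$ exceeds a fixed constant. For $t\ge T$, let $B_t$ be the pattern of $y_T\cdots y_{t-1}$. Except with probability $K\rho^T$, the state $\omega_T$ is recurrent and $(\omega_T,B_{2T},\omega_{2T})$ lies in a regime. Call this random regime $\alpha$, and leave it undefined otherwise.

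*Step 1: Guessing the type.* For each pair of distinct types, fix a finite string of patterns and signals whose stationary probability differs between them. Divide the stages $2T,\ldots,3T-1$ into nearly equal intervals, one for each pair. In each interval, count the occurrences of the string, and declare the type with the closer frequency the winner.

The *guess* is the type that wins all its comparisons, provided that there is one and that the sequence $(B_t,y_t)_{2T\le t<3T}$ is possible in it. Otherwise there is no guess. By the exponential large-deviation bound for finite irreducible chains, the guess is the type of $\alpha$ except with probability $K\rho^T$. The procedure needs a clock, one counter up to $T$, and boundedly many other states.

Fix a representative regime of each type. Let $\tilde{\mathbf P}$ agree with the true law $\mathbf P$ on $\alpha$ and the first $3T$ signals. Under $\tilde{\mathbf P}$, later signals are generated by the representative $\hat\alpha$ of the guess, from a fresh triple with law $f_{\hat\alpha}(B_{2T},y_{2T}\cdots y_{3T-1})$. If there is no guess, they form a fixed sequence. By Lemma 2 and the definition of types,
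$$\|\mathbf P-\tilde{\mathbf P}\|\le K\rho^T \tag{8}$$
as laws of $\alpha$, all signals and all states of $C$. Under $\tilde{\mathbf P}$, given the first $3T$ signals, $\alpha$ is independent of the later ones.

For each type, the pairs $(B,s)$, with $s$ a state of $C$, form a machine. Call its closed strongly connected parts *components*. All components of all types have at most $Kn$ states in total.

In a regime of the given type, $(B_t,s_t)$ almost surely ends up in a component, because one can always be reached after a merging word. Let $J_\infty$ be the component of the guessed type in which it ends up. Set $\gamma_\alpha(J)=0$ if $\alpha$ or $J$ is undefined, or if their types differ. Then
$$\tilde{\mathbf E}\,\gamma_\alpha(J_\infty)\ge\gamma(C)-K\rho^T. \tag{9}$$

*Step 2: Deciding early.* The automaton may take arbitrarily long to reach $J_\infty$. We show that an almost equally good choice is available after $KT$ stages.

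Work under $\tilde{\mathbf P}$. Cut the stages from $3T$ on into blocks of length $p$. Let $\sigma_1<\sigma_2<\cdots$ be the ends of the blocks that are merging for $\hat\alpha$.

Given a merging block's word and initial triple, the final triple has probability at least $\delta$ at each point of the appropriate set $\hat\alpha_B$. We may therefore use Nummelin's splitting [15]. Toss independent coins in advance, each with success probability $\delta$. If the $i$th coin succeeds, draw the triple at $\sigma_i$ uniformly from $\hat\alpha_B$. Otherwise draw it from the residual law.

For $i\le T$, let $E_i$ be the event that the $i$th coin is the last success among the first $T$. Let $I_i$ consist of the guess and $(B_{\sigma_i},s_{\sigma_i})$, with a dummy value if there is no guess. The pair $(\alpha,I_i)$ does not depend on the coins numbered $i$ or higher, so it is independent of $E_i$. Given $E_i$ and $I_i$, the future, and hence $J_\infty$, is independent of $\alpha$. Thus some function $F_i$ satisfies
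$$\tilde{\mathbf E}\,[\gamma_\alpha(J_\infty)\mid E_i]\le\tilde{\mathbf E}\,\gamma_\alpha(F_i(I_i)).$$

The events $E_i$ are disjoint and have total probability $1-(1-\delta)^T$. By (9), the right-hand side is at least $\gamma(C)-K\rho^T$ for some $i\le T$. Since each block is merging with conditional probability at least $\delta$, we also have $\tilde{\mathbf P}(\sigma_i>K_1T)\le K\rho^T$ for a suitable constant $K_1$.

Consider the automaton that runs $C$, tracks $B_t$, forms the guess, counts merging blocks, and selects $J=F_i(I_i)$ at stage $\sigma_i$. It gives up after stage $K_1T$. It has at most $KnT^2$ states, and by (8),
$$\mathbf E\,\gamma_\alpha(J)\ge\gamma(C)-K\rho^T. \tag{10}$$
Its clock ensures that no transition is used twice. Hence some deterministic selector on the same states also satisfies (10).

*Step 3: Assembly.* For each component $J$, apply Proposition 1 with weights proportional to the probabilities $\mathbf P(\alpha=\alpha',\ J\text{ is selected})$, where $\alpha'$ ranges over the regimes of its type. If these all vanish, use any weights.

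When $J$ is selected, enter the resulting machine at the entry state for the current pattern. Send every undefined transition to one absorbing state. Payoffs are nonnegative, so (10) gives an average payoff of at least $\gamma(C)-Kn^2\rho^T$. The number of states is at most $KnT^2+\sum_JK|J|T^3\le KnT^3$. □

### 2.4. Proof of Theorem 1

Keep the notation of Section 2.3. The *context* at stage $t\ge4T$ consists of the first $3T$ signals, the pattern $B_{t-T}$, and the last $T$ signals. There are at most $K^T$ contexts.

By (8), the posterior of $\alpha$ given all signals before $t$ is within expected distance $K\rho^T$ of its posterior given the first $3T$ signals. By Lemma 2, the posterior of the current triple, given $\alpha$ and all signals before $t$, is within expected distance $K\rho^T$ of $f_\alpha(B_{t-T},y_{t-T}\cdots y_{t-1})$. Hence, uniformly in $t$, the posterior of $\omega_t$ is within expected distance $K\rho^T$ of a fixed function of the context.

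Let $A_T$ be the deterministic automaton that stores the context and plays a best reply to that function. It has at most $K^T$ states, and
$$\gamma(A_T)\ge\gamma^*-K\rho^T .$$

Choose $T\le K\log(1/\varepsilon)$ so that $\gamma(A_T)\ge\gamma^*-\varepsilon/4$. The numbers of contexts and of states of $A_T$ are then at most $\varepsilon^{-b}$, where $b$ depends only on the $Q_y$.

If $n\ge\varepsilon^{-b}$, then $A_T$ proves (a). Otherwise $\log n\le b\log(1/\varepsilon)$, and (a) follows from Proposition 2 with a parameter of order $\log(1/\varepsilon)$.

We turn to (b). If $\gamma(C)\ge\gamma^*-\varepsilon/2$, apply (a) with $\varepsilon/2$. Suppose instead that $\gamma(C)<\gamma^*-\varepsilon/2$.

For a context $\kappa$, let $C^\kappa$ run $C$, but play the action of $A_T$ whenever the context is $\kappa$. Recognizing one context takes at most $KT$ states. One first checks the initial $3T$ signals. Afterwards one keeps the current pattern and the length of the longest suffix of the sequence $(B_t,y_t)_{t\ge 3T}$ that begins the string prescribed by $\kappa$. So $C^\kappa$ has at most $KnT$ states.

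Since actions do not affect the world,
$$\sum_\kappa\big(\gamma(C^\kappa)-\gamma(C)\big)=\gamma(A_T)-\gamma(C)\ge\varepsilon/4 .$$
Some $C^\kappa$ therefore improves on $C$ by at least $\varepsilon^{b+1}/4$. Applying (a) to it, with this number as the precision, gives a deterministic $D$ with $\gamma(D)\ge\gamma(C)$ and at most $Kn\log^4(1/\varepsilon)$ states. □

### 2.5. Proof of Theorem 2

Both cases reduce to a total payoff
$$R(C)=\sum_w\sum_s\mathbf P_C(s\mid w)\,\pi Q_w\,r(\cdot,a_s),$$
where $\pi$ is an initial law and $\sum_yQ_y$ has spectral radius $\beta<1$. Actions may be taken deterministic, since the total payoff is affine in each state's action lottery.

In case (i), replace $Q_y$ by $\beta Q_y$. In case (ii), delete $y^*$ and let $\pi$ be the law of the state that follows it. Then $R$ is the expected payoff of an episode ending with $y^*$. The lengths of these episodes are i.i.d., with a finite mean $\Lambda$ that does not depend on the automaton. If $C$ is given the initial state that maximizes $R$, its original average payoff is at most $R(C)/\Lambda$. An automaton $D$ that returns to its initial state on $y^*$ earns exactly $R(D)/\Lambda$. In either case it suffices to obtain $R(D)\ge R(C)$.

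The vectors $h(s)\in\mathbb R^m$ of total payoffs are the unique solution of
$$h(s)=r(\cdot,a_s)+\sum_yQ_y\sum_{s'}\tau(s'\mid s,y)h(s').$$
By Carathéodory's theorem, we may replace each $\tau(\cdot\mid s,y)$ by a law on at most $m+1$ states without changing $h$ (compare [13]). Let $\hat\tau$ be the deterministic rule that selects a most likely successor. Its choice has probability at least $1/(m+1)$ under $\tau$.

Let $C_i$ use $\tau$ for the first $i$ transitions and $\hat\tau$ afterwards. Let $G$ and $\hat G$ be the matrices that these rules induce on pairs $(\omega,s)$. They have order $\ell\le mn$ and spectral radius at most $\beta$. With $e$ the initial row vector and $\mathbf r$ the payoff column, put
$$z(i,j)=eG^i(\hat G^j-G^j)\mathbf r,\qquad\text{so that}\qquad R(C_i)-R(C)=\sum_{j\ge0}z(i,j).$$

Define the regret
$$\Delta(w,s)=\max_a\pi Q_wr(\cdot,a)-\pi Q_wr(\cdot,a_s)\ \ge0 .$$
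Let $\Delta^*$ be the maximum of $\sum_s\mathbf P_C(s\mid w)\Delta(w,s)$ over $|w|\le3\ell$, attained at $w^*$.

The number $z(i,j)$ is the difference between the total regrets of $C$ and of $C_i$ at stage $i+j$. At that stage, $\mathbf P_{C_i}(s\mid w)\le(m+1)^j\,\mathbf P_C(s\mid w)$. Therefore
$$|z(i,j)|\le(m+1)^{2\ell}|Y|^{3\ell}\Delta^*\qquad(i<\ell,\ j<2\ell). \tag{11}$$

Put $q=(1+\beta)/2$ and $\Gamma=8/(1-\beta)$. If a sequence $(v_t)_{t\ge0}$ satisfies a monic linear recurrence of order $k$ whose roots $\mu_1,\ldots,\mu_k$ have modulus at most $\beta$, then
$$|v_t|\le\Gamma^kq^t\max_{i<k}|v_i| . \tag{12}$$
Indeed, $\sum_tv_tx^t$ is a polynomial of degree less than $k$ divided by $\prod_i(1-\mu_ix)$. On the circle $|x|=1/q\le2$, the numerator has modulus at most $4^k\max_{i<k}|v_i|$, and the denominator has modulus at least $((1-\beta)/2)^k$. Cauchy's estimate gives (12).

By the Cayley–Hamilton theorem, $z(i,j)$ satisfies such a recurrence of order $2\ell$ in $j$, and one of order $\ell$ in $i$. Applying (12) twice to (11) and summing over $j$ gives
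$$|R(C_T)-R(C)|\le\frac{q^T}{1-q}\,\Gamma^{3\ell}(m+1)^{2\ell}|Y|^{3\ell}\,\Delta^* .$$
The right-hand side is at most $\Delta^*$ for some $T>3\ell$ that is bounded by an absolute constant times $\frac{mn}{1-\beta}\log\frac{2m|Y|}{1-\beta}$.

Modify $C_T$ so that it plays a best action after the single history $w^*$. Since $C_T$ and $C$ agree up to stage $T$, this gains exactly $\Delta^*$. The total payoff is now at least $R(C)$.

The modified plan needs the state of $C$, a clock that stops at $T$, and one bit recording agreement with $w^*$. This makes at most $2n(T+1)$ states. Each random transition is used at most once, so some deterministic automaton on these states does at least as well. □

**Example 2.** Fix a discount factor $\beta$. In Example 1, remove the signal *New Year* and follow the first year by an absorbing state that pays $1/2$, so that $m=4k+1$. On day $t$, let *Work* pay $(1+\beta^{4k-t})/2$ if $t\in[k,2k)$, and $(1-\beta^{4k-t})/2$ if $t\in[2k,4k)$.

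After discounting, all gains and losses relative to *Rest* have the same size. By the argument of Example 1, a two-state random automaton is strictly better than every deterministic automaton with at most $(m-1)/4$ states. By Theorem 2, $O(m\log m)$ states suffice to match it.

## 3. Interpretation and discussion

1. *Randomization measured in bits.* For a fixed noninteractive MDP, randomization saves at most $4\log\log(1/\varepsilon)+O(1)$ bits of the memory needed for $\varepsilon$-optimality. If $N(\varepsilon)=\varepsilon^{-a+o(1)}$, then $N_{\rm det}(\varepsilon)$ has the same exponent $a$. This answers open problem (c) of [9], with the advantage of randomization measured in memory.

2. *Why a clock is not the whole argument.* It is tempting to draw the lotteries for $T$ stages in advance and then restart. But a loss of fixed size at each restart forces $T$ to be of order $1/\varepsilon$. Restarting may also erase information that the world never supplies again. Proposition 1 simulates restarts that are exponentially rare in $T$ with memory polynomial in $T$. Proposition 2 preserves the permanent information through the choice of a machine.

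3. *The role of noninteractivity.* Correcting an action in one context has no effect on the future. In Theorems 1(b) and 2, the gain from one such correction pays for the entire error of the simulation.

4. *Open problems.* For the average payoff in general environments, the size that guarantees $\gamma(D)\ge\gamma(C)$ depends on $\gamma^*-\gamma(C)$. When this gap is zero, Theorem 1 gives only an approximation. We also do not show that the logarithmic factors are necessary. Two questions remain.

(a) For every fixed noninteractive MDP with average payoffs, can each $n$-state automaton be matched without loss by a deterministic one of size polynomial in $n$?

(b) Is $N_{\rm det}(\varepsilon)/N(\varepsilon)$ bounded for every fixed noninteractive MDP, as it is in Hellman's setting?
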